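# Testing proportional hazards when the origin of the covariates is arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportional hazards test of Bagdonavičius and Levulienė depends on the origin from which the covariates are measured. The exact worst-case efficiency after a change of origin is found, over all Cox models with bounded covariates and conditionally independent censoring. If $r$ is the hazard ratio between the two origins, it equals $4r/(1+r)^2$ for the global test. For a test of specified covariates it is smaller, and it reaches zero at $r=3$. An origin-free test is derived from these bounds. The maximum of the statistic over all origins is shown to have a Gumbel limit.

## 1 Introduction

Many tests of the proportional hazards (PH) model of Cox [4] use weighted sums of Schoenfeld residuals; see Lin [15] and Grambsch and Therneau [9]. Bagdonavičius and Levulienė [2] proposed such a test for specified covariates, with the estimated baseline distribution function as the weight.

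The baseline describes a unit whose covariates are zero. So the test changes if age is centered, or if the codes of a binary covariate are exchanged, even when that covariate is not the one tested. We ask how much the origin can matter. Theorem 3 gives the exact worst-case loss of efficiency. Theorems 4 and 5 describe what happens when the most significant origin is chosen.

It is classical that the efficiency of a misspecified weight is a squared cosine; see Hjort and Koning [11] and, recently, Meng et al. [17]. For uncensored two-sample data, the $G^\rho$ tests of Harrington and Fleming [10] have mutual efficiencies of the form $4r/(1+r)^2$. These calculations concern a given design, whereas our bounds are uniform over designs and allow for estimation of the regression parameter. Maxima over compact families of weights were studied by Davies [6] and by Kosorok and Lin [13]. There the critical values depend on an estimated covariance function, which we replace by an absolute constant. We know of no earlier analysis of the role of the origin in the test of [2].

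## 2 Modeling non-proportional hazards with an arbitrary origin

Let $z\in\mathbb R^m$ be the covariate vector. Its first $k$ coordinates $\bar z=J^Tz$ are tested, where $J$ consists of the first $k$ columns of the identity matrix. The test is *global* if $k=m$. The null hypothesis is
$$\lambda(t|z)=e^{\beta^Tz}\lambda(t),\qquad \Lambda(t)=\int_0^t\lambda(u)\,du .$$

If the covariates are measured from $a\in\mathbb R^m$, the baseline cumulative hazard becomes $c\Lambda$, where $c=e^{\beta^Ta}$. The alternative of [2] is then
$$\lambda(t|z)=e^{\beta^Tz}\lambda(t)\,\frac{\exp\{c\Lambda(t)e^{x}\}}{1+e^{x}[\exp\{c\Lambda(t)e^{x}\}-1]},\qquad x=\gamma^T(\bar z-\bar a),\quad \gamma\in\mathbb R^k. \tag{1}$$
At $\gamma=0$ this is the same PH model for every $a$. But
$$\frac{\partial}{\partial\gamma}\log\lambda(t|z)\Big|_{\gamma=0}=(\bar z-\bar a)(e^{-c\Lambda(t)}-1), \tag{2}$$
so the origin fixes the time scale on which the hazard ratios change.

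## 3 Test statistic

We observe $X_i=T_i\wedge C_i$, $\delta_i=\mathbf 1_{\{T_i\le C_i\}}$ and $z^{(i)}$, $i=1,\dots,n$. Set $Y_i(t)=\mathbf 1_{\{X_i\ge t\}}$ and
$$S^{(j)}(t,b)=\sum_iY_i(t)e^{b^Tz^{(i)}}(z^{(i)})^{\otimes j},\qquad E=\frac{S^{(1)}}{S^{(0)}},\qquad V=\frac{S^{(2)}}{S^{(0)}}-E^{\otimes2}.$$
Write $s^{(j)}(t)$, $e(t)$, $v(t)$ for the limits of $S^{(j)}/n$, $E$, $V$ at $b=\beta$.

Let $t_1<\dots<t_N$ be the observed failure times and $z_{(l)}$ the covariate of the unit failing at $t_l$. Let $\hat\beta$ be the partial likelihood estimator, and set
$$\hat\Lambda(t)=\sum_{t_l\le t}\frac1{S^{(0)}(t_l,\hat\beta)},\qquad \hat r_l=z_{(l)}-E(t_l,\hat\beta),\qquad V_l=V(t_l,\hat\beta).$$
For $c>0$ put $w_l=e^{-c\hat\Lambda(t_l)}$ and
$$\hat U(c)=J^T\sum_lw_l\hat r_l,\qquad T(c)=\hat U(c)^T\hat D(c)^{-1}\hat U(c),$$
$$\hat D(c)=J^T\Big\{\sum_l w_l^2V_l-\Big(\sum_l w_lV_l\Big)\Big(\sum_l V_l\Big)^{-1}\Big(\sum_l w_lV_l\Big)\Big\}J .$$

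The shift $z\mapsto z-a$ preserves $\hat\beta$, $\hat r_l$, $V_l$ and multiplies $\hat\Lambda$ by $e^{\hat\beta^Ta}$. Since $\sum_l\hat r_l=0$, the weights $w_l$ and $1-w_l$ give the same $T$. Hence the chi-squared statistic of [2] computed with origin $a$ is $T(e^{\hat\beta^Ta})$. (The first variance term is printed in [2] with an unsquared weight. We use the square, as does the proof of Theorem 1 there.)

**Assumptions A.**

a) $(T_i,C_i,z^{(i)})$ are i.i.d., and $T_i$, $C_i$ are independent given $z^{(i)}$;

b) the covariates are bounded;

c) $C_i\le\tau<\infty$ and $P(X_i=\tau)>0$;

d) $\Sigma=\int_0^\tau v\,s^{(0)}\,d\Lambda$ is positive definite.

Censoring may depend on the covariates. Replacing $X_i$ by $\Lambda(X_i)$ almost surely changes neither the order of the failures nor their risk sets. So we take $\Lambda(t)=t$ in the definitions and proofs below.

Set $f(t)=s^{(0)}(t)v(t)$ on $[0,\tau]$ and $f(t)=0$ for $t>\tau$. For every $b\in\mathbb R^m$,
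$$b^Tf(t)b=\min_{q\in\mathbb R}\mathbf E\,Y_1(t)e^{\beta^Tz^{(1)}}(b^Tz^{(1)}-q)^2 .$$
Thus $f$ is *nonincreasing* in the order of symmetric matrices. This is the property on which our bounds rest. It gives
$$f(t)=\nu([t,\infty)),\qquad t>0, \tag{3}$$
for a finite measure $\nu$ on $(0,\tau]$ whose values are positive semidefinite matrices. By d), $f$ is positive definite near zero.

For $\mathbb R^m$-valued functions set $\langle g,h\rangle=\int_0^\infty g^Tfh\,dt$ and $\|g\|^2=\langle g,g\rangle$. Define
$$g_{c,\gamma}(t)=e^{-ct}J\gamma-\Sigma^{-1}\int_0^\infty e^{-cu}f(u)J\gamma\,du,\qquad \gamma^TK(c,c')\gamma'=\langle g_{c,\gamma},g_{c',\gamma'}\rangle .$$
Each $g_{c,\gamma}$ is orthogonal to all constant vectors. The $k\times k$ matrix $K(c,c)$ is positive definite, because $e^{-ct}$ is not constant near zero.

**Theorem 1.** *Under the PH model and Assumptions A, $n^{-1}\hat D(c)\to K(c,c)$ in probability and $n^{-1/2}\hat U\to G$ weakly, both uniformly on compact subsets of $(0,\infty)$. Here $G$ is a centered Gaussian process with covariance $K$ and smooth paths.*

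*Proof.* Let $M_i$ be the counting process martingale of the $i$th unit, and let $W_n(t)=n^{-1/2}\sum_i\int_0^t(z^{(i)}-e)\,dM_i$. By [1, 16], $W_n$ converges weakly to a continuous Gaussian martingale with variance $\int_0^tf$, the estimators $\hat\Lambda$ and $V(\cdot,\hat\beta)$ are uniformly consistent, and uniformly in $t$
$$n^{-1/2}\sum_{t_l\le t}\hat r_l=W_n(t)-\int_0^tf\,du\;\Sigma^{-1}W_n(\tau)+o_P(1)=:W_n^0(t)+o_P(1).$$
Summation by parts gives, locally uniformly in $c$,
$$n^{-1/2}\gamma^T\hat U(c)=\gamma^TJ^T\!\int_0^\tau ce^{-ct}W^0_n(t)\,dt+o_P(1)=\int_0^\tau g_{c,\gamma}^T\,dW_n+o_P(1). \tag{4}$$
The first form gives weak convergence and smoothness, and the second gives the covariance. The claim on $\hat D$ follows from the uniform convergence of $n^{-1}\sum_{t_l\le t}V_l$ to $\int_0^tf$. ∎

## 4 Power under approaching alternatives

Suppose that the data follow (1) with origin $a$, while the test uses origin $a'$. Set $c=e^{\beta^Ta}$ and $c'=e^{\beta^Ta'}$. Then $r=c'/c$ is the hazard ratio between the two origins.

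**Theorem 2.** *Let the PH model satisfy Assumptions A. Under (1) with $\gamma/\sqrt n$ in place of $\gamma$, and with the same law of $(C_i,z^{(i)})$, the statistic $T(e^{\hat\beta^Ta'})$ has a noncentral $\chi^2_k$ limit with noncentrality*
$$\gamma^TK(c,c')K(c',c')^{-1}K(c',c)\gamma .$$

*Proof.* The log ratio of the hazard (1) to the null hazard is smooth in $\gamma$, with derivatives bounded on $[0,\tau]$ near $\gamma=0$. So the family is locally asymptotically normal. By (2) the score of one unit is $\int\gamma^T(\bar z^{(i)}-\bar a)(e^{-ct}-1)\,dM_i$. Its covariance with $\int g_{c',\gamma'}^T(z^{(i)}-e)\,dM_i$ is
$$\langle g_{c',\gamma'},(e^{-ct}-1)J\gamma\rangle=\gamma'^TK(c',c)\gamma .$$
Now apply (4), Theorem 1, contiguity and Le Cam's third lemma. ∎

For $\gamma\ne0$, the Pitman efficiency of the origin $a'$ relative to $a$ is the ratio of the two noncentralities:
$$\operatorname{eff}(c,c',\gamma)=\max_{\gamma'\ne0}\frac{\langle g_{c,\gamma},g_{c',\gamma'}\rangle^2}{\|g_{c,\gamma}\|^2\,\|g_{c',\gamma'}\|^2}. \tag{5}$$
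We need two lemmas to find its infimum. The first supplies the extremal designs.

**Lemma 1.** *Let $f_0=\sum_lb_lb_l^T\mathbf 1_{[0,u_l]}$ be a finite sum, where $u_l>0$ and the $b_l$ span $\mathbb R^m$. Let $K_0$ be the kernel built from $f_0$. For any $\beta$ there are PH models satisfying Assumptions A, with kernels $K_\delta$, and a constant $\kappa>0$ such that*
$$(\kappa\delta)^{-1}K_\delta(c/\delta,c'/\delta)\to K_0(c,c')\qquad(\delta\downarrow0).$$

*Proof.* Take $\Lambda(t)=t$. Let $(z,C)$ take the values $(\pm b_l,\delta u_l)$ with probabilities $\frac\kappa2e^{-\beta^Tz}$, where $\kappa$ is the normalizing constant. In the moments $s^{(j)}(\delta t)$ each of these values has weight $\frac\kappa2\exp\{-\delta te^{\beta^Tz}\}\mathbf 1_{\{t\le u_l\}}$. Hence $f(\delta t)\to\kappa f_0(t)$ boundedly, and a change of variable gives the claim. ∎

Set $\psi(x)=(1-e^{-x})/x$. If $\xi$ is uniform on $[0,u]$, the vector $(e^{-c\xi},e^{-c'\xi})$ has mean $(\psi(cu),\psi(c'u))$. Denote its covariance matrix by $\Gamma(u)$, and set $d(u)=\psi(cu)-\psi(c'u)$.

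**Lemma 2.** *Let $cc'=1$ and $1<c'/c\le3$. Set $\eta=(c+c')/2$, $\theta=4\sqrt3-6\eta$, and for symmetric $2\times2$ matrices*
$$\mathcal Q(F)=(8\sqrt3\,\eta-12)F_{12}-\theta\,(c'F_{11}+cF_{22}).$$
*Then*

1) *$\mathcal Q(F)\ge-(F_{11}-2F_{12}+F_{22})$ for every positive semidefinite $F$;*

2) *$\mathcal Q(\Gamma(u))\ge d(u)^2$ for every $u>0$.*

*Proof.* Put $\sigma=(c'-c)/2$ and $\varepsilon=\eta-1$. Then $\sigma^2=\eta^2-1$. Since $\eta\le2/\sqrt3$, we have $0<\varepsilon<1/6$ and $0\le\theta\le1-6\varepsilon$.

The matrix
$$\begin{pmatrix}1-\theta c'&4\sqrt3\,\eta-7\\4\sqrt3\,\eta-7&1-\theta c\end{pmatrix}$$
has determinant $0$ and trace $2(1-\eta\theta)>0$, so it is positive semidefinite. The trace of its product with $F$ is $\mathcal Q(F)+F_{11}-2F_{12}+F_{22}$. This proves 1).

For 2) put $u=2t$ and write
$$\mathcal Q(\Gamma)=12\sigma^2\Gamma_{12}-\theta R,\qquad R=c'\Gamma_{11}+c\Gamma_{22}-2\eta\Gamma_{12}.$$

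*A bound for $R$.* Let $\phi(x)=e^{-cx}-e^{-c'x}=2e^{-\eta x}\sinh\sigma x$. The function $c'e^{-cx}-ce^{-c'x}$ has derivative $-\phi$. Hence
$$R=-\operatorname{cov}\Big(\phi(\xi),\int_0^\xi\phi\Big)=d^2\,(t-\bar x),\qquad \bar x=\frac{\int_0^{2t}x\phi(x)\,dx}{\int_0^{2t}\phi(x)\,dx}.$$
We have $(\log\phi)'(x)\ge1/x-\eta$. So for $0<y<t\le1/\eta$,
$$\log\frac{\phi(t+y)}{\phi(t-y)}\ge\log\frac{t+y}{t-y}-2\eta y\ge0,$$
and therefore $\bar x\ge t$ when $t\le1/\eta$. As $\bar x$ increases with $t$, we get $\bar x\ge\min(t,1/\eta)$. It remains to prove
$$d^2p(t)\le12\sigma^2\Gamma_{12},\qquad p(t)=1+\theta\,(t-1/\eta)_+. \tag{6}$$

*Bounds for $\Gamma_{12}$ and $d$.* The function $\mathcal L(x)=\coth x-1/x$ satisfies
$$\mathcal L(x)\ge1-\frac1x,\qquad \mathcal L(x)\ge\frac x{3+x}. \tag{7}$$
The first inequality is clear. For the second, $(3+x)(x\cosh x-\sinh x)-x^2\sinh x$ vanishes at $0$ and has derivative $xe^x-\sinh x-x^2e^{-x}\ge x\sinh x-x^2\ge0$.

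Set $x_1=ct$, $x_2=c't$, $\psi_i=\psi(2x_i)$, $A_i=1+x_i/3$, and
$$A=A_1A_2=1+\frac{2\eta t}3+\frac{t^2}9,\qquad \Xi=\frac{4\sigma^2t^2\psi_1\psi_2}{A}.$$
From $\psi(2x)=e^{-x}\sinh x/x$ we obtain
$$\Gamma_{12}=\psi_1\psi_2\frac{x_1x_2}{x_1+x_2}\{\mathcal L(x_1)+\mathcal L(x_2)\},\qquad q:=\frac{\psi_1}{\psi_2}=\exp\int_{x_1}^{x_2}(1-\mathcal L).$$
By (7), $1\le q\le\min\{(A_2/A_1)^3,\,x_2/x_1\}$. Also $d^2=\psi_1\psi_2(q+q^{-1}-2)$. These facts and (7) give
$$12\sigma^2\Gamma_{12}\ge\Xi\Big(1+\frac t{3\eta}\Big),\qquad d^2\le\Xi\min\Big\{\Big(1+\frac{4\sigma^2t^2}{27A}\Big)^2,\ \frac A{t^2}\Big\}.$$
So (6) follows if $d^2p(t)/\Xi\le1+t/(3\eta)$.

*Comparison.* Note that $(1+t/3)^2\le A\le\eta(1+t/3)^2$ and
$$\eta\,p(3/2)\le(1+\varepsilon)\Big(\frac32-2\varepsilon\Big)\le\frac32-\frac\varepsilon2\le1+\frac1{2\eta}. \tag{8}$$

Let $t\le3/2$. Then $t/A\le2/3$, and $4\sigma^2/27\le\varepsilon/3$. Hence $d^2p(t)/\Xi\le(1+2\varepsilon t/9)^2p(t)$. The right side is convex in $t$, equals $1$ at $t=0$, and is at most $\eta p(3/2)$ at $t=3/2$. By (8) it lies below $1+t/(3\eta)$.

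Let $t\ge3/2$. Here $p(t)/t$ is nonincreasing, so (8) gives
$$\frac{d^2p(t)}{\Xi}\le\frac{Ap(t)}{t^2}\le\frac23\Big(1+\frac1{2\eta}\Big)\Big(\frac1t+\frac23+\frac t9\Big).$$
The right side equals $1+t/(3\eta)$ at $t=3/2$, and its slope is at most $1/9<1/(3\eta)$. ∎

**Theorem 3.** *Fix $1\le k\le m$ and $r>0$, and set $\eta=(1+r)/(2\sqrt r)$. The infimum of $\operatorname{eff}(c,rc,\gamma)$ over all PH models satisfying Assumptions A, all $c>0$ and all $\gamma\neq0$ is*
$$\mathcal E(r)=\begin{cases}\dfrac1{\eta^2}=\dfrac{4r}{(1+r)^2},&k=m,\\[3mm]\Big(\dfrac{2-\sqrt3\,\eta}{2\eta-\sqrt3}\Big)^2,&k<m,\quad \frac13\le r\le3,\\[3mm]0,&k<m,\quad r\notin[\frac13,3].\end{cases}$$
*In the last case the infimum is attained: there is a model in which the test with origin $a'$ has limiting power equal to its level, against every multiple of some direction $\gamma$.*

*Proof.* *Lower bound for $k=m$.* For smooth $g,h$ define, using (3),
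$$\mathcal B(g,h)=-\langle\dot g,h\rangle-\langle g,\dot h\rangle=\int\big\{g(0)^T\nu(du)\,h(0)-g(u)^T\nu(du)\,h(u)\big\}.$$
Thus $\mathcal B(g,g)\le0$ whenever $g(0)=0$. On the other hand, $-\dot g_{c,\gamma}$ differs from $cg_{c,\gamma}$ by a constant vector, so
$$\mathcal B(g_{c,\gamma},g_{c',\gamma'})=(c+c')\langle g_{c,\gamma},g_{c',\gamma'}\rangle .$$
In particular $\mathcal B(g_{c',\gamma'},g_{c',\gamma'})>0$ for $\gamma'\ne0$. So the linear map $\gamma'\mapsto g_{c',\gamma'}(0)$ is injective, and it is onto $\mathbb R^m$ because $k=m$.

We now argue as in the classical proof of the reversed Cauchy–Schwarz inequality for Lorentz forms. Given $g=g_{c,\gamma}$, choose $h=g_{c',\gamma'}$ with $h(0)=g(0)\neq0$. Then $\mathcal B(g-h,g-h)\le0$, that is,
$$(c+c')\langle g,h\rangle\ge c\|g\|^2+c'\|h\|^2\ge2\sqrt{cc'}\,\|g\|\,\|h\|.$$
By (5), $\operatorname{eff}\ge\eta^{-2}$.

*Lower bound for $k<m$.* Take $\gamma'=\gamma$ in (5). By symmetry and a rescaling of time we may suppose that $1<r\le3$ and $cc'=1$. Let $F$ be the Gram matrix of $g_{c,\gamma}$ and $g_{c',\gamma}$. Let $\bar g_1(u)$, $\bar g_2(u)$ be the averages of these functions over $[0,u]$. Set
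$$[g,h]=\int u\,g(u)^T\nu(du)\,h(u),\qquad \nu_\gamma(du)=u\,\gamma^TJ^T\nu(du)J\gamma .$$
Use (3), and split each function on $[0,u]$ into its average and the deviation from it. This gives
$$F=\int\Gamma(u)\,\nu_\gamma(du)+\bar F,\qquad \bar F_{ij}=[\bar g_i,\bar g_j]. \tag{9}$$
Both $\bar g_i$ are $[\cdot,\cdot]$-orthogonal to constants, and $\bar g_1-\bar g_2$ differs from $d(u)J\gamma$ by a constant. Hence
$$\bar F_{11}-2\bar F_{12}+\bar F_{22}\le\int d(u)^2\,\nu_\gamma(du).$$
By the two parts of Lemma 2, $\mathcal Q(F)\ge0$. Since $c'F_{11}+cF_{22}\ge2\sqrt{F_{11}F_{22}}$,
$$\frac{F_{12}}{\sqrt{F_{11}F_{22}}}\ge\frac{2\theta}{8\sqrt3\,\eta-12}=\frac{2-\sqrt3\,\eta}{2\eta-\sqrt3}\ge0 .$$

*Sharpness.* We use Lemma 1 with $\beta=(1,0,\dots,0)^T$, so that every $c>0$ corresponds to an origin. For $k=m$ take $f_0=I\,\mathbf 1_{[0,u]}$. As $u\to\infty$, $K_0(c,c')\to I/(c+c')$, and the efficiency tends to $\eta^{-2}$.

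Next let $m=2$, $k=1$. For real $y$ and small $\epsilon>0$ define three vectors in $\mathbb R^3$:
$$u=(\epsilon^3,\ \epsilon,\ \epsilon^{-5}),\qquad x=(\epsilon^{-2},\ \sqrt{12}/\epsilon,\ \epsilon^{-2}),\qquad w=(\sqrt{12}\,\epsilon-y\epsilon^2,\ -1,\ y\epsilon^2).$$
Then $w\perp x$. Put $x'=w\times x$ and $b_l=u_l^{-1/2}(x_l,x'_l)^T$, $l=1,2,3$.

For this $f_0$, the matrix $\bar F$ in (9) is the Euclidean Gram matrix of $(x_l\psi(cu_l))_l$ and $(x_l\psi(c'u_l))_l$ after their projections on the span of $x,x'$ are removed. The orthogonal complement of that span is spanned by $w$. Therefore
$$K_0(c,c')=\sum_lx_l^2\,\Gamma_{12}(u_l)+\frac{q(c)q(c')}{|w|^2},\qquad q(c)=\sum_lw_lx_l\psi(cu_l).$$
We have $\Gamma_{12}(u)\sim cc'u^2/12$ as $u\to0$, and $\Gamma_{12}(u)=O(1/u)$ as $u\to\infty$. Letting $\epsilon\to0$, we get for all $c,c'>0$
$$K_0(c,c')\to cc'+(\sqrt3\,c-y)(\sqrt3\,c'-y). \tag{10}$$

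Take $cc'=1$ and $y=2$. The limit (10) is $4(2-\sqrt3\eta)$, and the two diagonal values are $4c(2\eta-\sqrt3)$ and $4c'(2\eta-\sqrt3)$. This proves sharpness for $1/3\le r\le3$.

For other $r$, the limit (10) is negative at $y=2$ and positive at $y=0$. Fix $\epsilon$, and then $\delta$, so small that $K_\delta(c/\delta,c'/\delta)$ has the same two signs. This quantity is continuous in $y$, so it vanishes for some $y\in(0,2)$.

For general $k<m$, place the example in coordinates $1$ and $m$. Add the other coordinate vectors to the list of the $b_l$, with $u_l=1$. The models of Lemma 1 are invariant under a sign change of each added coordinate, so $f$ is block diagonal. The same argument then applies with $\gamma=(1,0,\dots,0)^T$. ∎

In the extremal designs for $k<m$, censoring depends strongly on the covariates. If $v(t)$ is a scalar function times a fixed matrix, then $K$ is a fixed matrix times a kernel of the case $m=1$. The bound $4r/(1+r)^2$ then holds for every $k$.

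## 5 Case of many origins

First let the origin range over the convex hull of the observed covariates. Set
$$\hat s_-=\min_i\hat\beta^Tz^{(i)},\qquad \hat s_+=\max_i\hat\beta^Tz^{(i)},\qquad \hat\Delta=\hat s_+-\hat s_-,\qquad T^*=\max_{\hat s_-\le s\le\hat s_+}T(e^s).$$
Neither $T^*$ nor $\hat\Delta$ changes when the covariates are shifted. Let $\varphi_k$ be the density of the square root of a $\chi^2_k$ variable, and set
$$p(u,\Delta)=P(\chi^2_k>u^2)+\frac{H\Delta}{\sqrt{2\pi}}\varphi_k(u),\qquad H=\begin{cases}1/2,&k=m,\\1+\sqrt3/2,&k<m.\end{cases}$$

*The test:* reject the PH model at level $\alpha\in(0,1)$ if $p(\sqrt{T^*},\hat\Delta)\le\alpha$.

The proof of its level uses the upcrossing method of Davies [6]. The proof of its consistency uses the analyticity argument of Bierens [3].

**Theorem 4.**

1) *Under every PH model satisfying Assumptions A, the upper limit of the rejection probability is at most $\alpha$.*

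2) *Suppose that Assumptions A a)–c) hold with an arbitrary conditional hazard rate, that $\hat\beta$ has a nonzero limit in probability, and that $n^{-1}\sum_lV_l$ has a positive definite limit. If the limit $\mu(t)$ of $n^{-1}J^T\sum_{t_l\le t}\hat r_l$ is not identically zero, then the power tends to one.*

*Proof.* 1) Write $G_s=G(e^s)$, $K_s=K(e^s,e^s)$ and $R_s=(G_s^TK_s^{-1}G_s)^{1/2}$. By Theorem 3,
$$\operatorname{Var}(G_{s+\delta}\mid G_s)\le\{1-\mathcal E(e^\delta)\}K_{s+\delta},\qquad 1-\mathcal E(e^\delta)\sim H^2\delta^2\quad(\delta\to0).$$
Hence $\operatorname{Var}(\dot G_s\mid G_s)\le H^2K_s$. Since $\dot K_s=\operatorname{cov}(\dot G_s,G_s)+\operatorname{cov}(G_s,\dot G_s)$, differentiation gives
$$\dot R_s=R_s^{-1}G_s^TK_s^{-1}\{\dot G_s-\mathbf E(\dot G_s\mid G_s)\}.$$
Given $G_s$, this is centered normal with variance at most $H^2$. So $\mathbf E\{(\dot R_s)_+\mid G_s\}\le H/\sqrt{2\pi}$.

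Let $s_\pm$ be the limits of $\hat s_\pm$, which are the essential bounds of $\beta^Tz$, and let $\Delta=s_+-s_-$. For $0<u'<u$,
$$\mathbf 1_{\{\max_{[s_-,s_+]}R_s\ge u\}}\le\mathbf 1_{\{R_{s_-}>u'\}}+\frac1{u-u'}\int_{s_-}^{s_+}\mathbf 1_{\{u'<R_s<u\}}(\dot R_s)_+\,ds .$$
Taking expectations and letting $u'\uparrow u$ gives $P(\max R_s\ge u)\le p(u,\Delta)$.

The function $p(\cdot,\Delta)$ is at least $1$ at zero and tends to $0$. Its derivative changes sign at most once, from plus to minus. So the test rejects exactly when $\sqrt{T^*}\ge u_\alpha(\hat\Delta)$, where $u_\alpha$ is continuous. By Theorem 1, $\sqrt{T^*}-u_\alpha(\hat\Delta)$ converges in law to $\max R_s-u_\alpha(\Delta)$. The portmanteau theorem gives 1).

2) The estimator $\hat\Lambda$ converges uniformly to a continuous $\Lambda^*$, and $d\mu$ is absolutely continuous with respect to $d\Lambda^*$. So $n^{-1}\hat U(c)\to\int e^{-c\Lambda^*}d\mu$, which is the Laplace transform of a nonzero measure. Its zeros are isolated. The interval $[s_-,s_+]$ is nondegenerate, because no nonzero linear function of $z$ is constant. Choose $c$ in $(e^{s_-},e^{s_+})$ at which the transform is nonzero. The argument of Section 3 shows that $n^{-1}\hat D(c)$ has a positive definite limit. Thus $T(c)$, and hence $T^*$, tends to infinity in probability. ∎

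The range of origins cannot be left unrestricted if the critical value is to stay bounded. The next result is a limit theorem of the type of Darling and Erdős [5]. The stationary process in its proof is the one that Dembo et al. [7] associate with random polynomials.

**Theorem 5.** *Let the PH model and Assumptions A hold, and suppose that $P\{\Lambda(C_1)\le x\}=O(1/\log(1/x))$ as $x\downarrow0$. Set $\ell=\log\log n$. Then for every real $x$*
$$P\Big\{\sup_{a\in\mathbb R^m}T(e^{\hat\beta^Ta})\le2\ell+(k-1)\log\ell-2\log\big(2\sqrt\pi\,\Gamma(k/2)\big)+x\Big\}\to\exp(-e^{-x/2}),$$
*where $\Gamma$ is Euler's function. In particular, at any fixed level, some origin rejects the true model with probability tending to one.*

*Proof.* Since $\sqrt n(\hat\beta-\beta)$ has a nondegenerate normal limit, $P(\hat\beta\ne0)\to1$, also when $\beta=0$. So the supremum may be taken over all $c>0$. Set
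$$h=ns^{(0)}(0)/c,\qquad y_l=ns^{(0)}(0)\hat\Lambda(t_l),\qquad y_0=0,\qquad W(y)=J^T\sum_{y_l\le y}\hat r_l .$$
Then $w_l=e^{-y_l/h}$ and
$$\hat U=\int_0^\infty e^{-x}W(hx)\,dx. \tag{11}$$

By Donsker's theorem and $\sqrt n$-consistency of $\hat\beta$, uniformly on $[0,\tau]$,
$$n^{-1}S^{(j)}(t,\hat\beta)-s^{(j)}(t)=O_P(n^{-1/2}). \tag{12}$$
Hence there is $\kappa>0$ such that, with $n'=\lceil\kappa n\rceil$ and with probability tending to one,
$$\kappa\le y_l-y_{l-1}\le\kappa^{-1}\ \ (l\le N),\qquad N\ge2n',\qquad V_l\ge\kappa I\ \ (l\le2n'). \tag{13}$$
On this event $W$ vanishes outside $[\kappa,n/\kappa]$.

Given all $(X_i,\delta_i)$, the $z_{(l)}$ are independent with laws $\pi_{t_l}$, where
$$\pi_t(dz)\propto e^{\beta^Tz}P(X_1\ge t\mid z)\,P(dz).$$
So the vectors $\xi_l=J^T\{z_{(l)}-e(t_l)\}$ are conditionally independent, centered and bounded. By (12), the sums of the first $j$ vectors $\xi_l$ and $J^T\hat r_l$ differ by $O_P(j/\sqrt n)$, uniformly in $j$.

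Put $L=\ell^3$ and $I_n=[e^{2L},ne^{-2L}]$. Below, $C$ denotes constants, and all $O_P$ bounds are uniform in the stated ranges.

*Step 1: $h\notin I_n$.* Set $\omega(y)=\log\{3+\min(|\log y|,|\log(n/y)|)\}$. By Hoeffding's maximal inequality,
$$P\Big\{\max_{j\le2^i\wedge N}\Big|\sum_{l\le j}\xi_l\Big|>M\sqrt{2^i\omega(2^i)}\Big\}\le Ce^{-M^2\omega(2^i)/C}.$$
The sum over $i\ge0$ tends to zero as $M\to\infty$, uniformly in $n$. With (13) this gives
$$|W(y)|\le O_P(1)\sqrt{y\,\omega(y)},\qquad y>0. \tag{14}$$

Note that $\omega(hx)\le\omega(h)+|\log x|$. From (11), (13) and (14),
$$|\hat U|\le O_P(1)\times\begin{cases}w_1,&h\le1,\\ \sqrt{h\,\omega(h)},&1\le h\le n,\\ n^{3/2}/h,&h\ge n.\end{cases}$$
The first line uses $\sum_lw_l\le Cw_1$, and the last uses $|\hat U|\le h^{-1}\int_0^{n/\kappa}|W|$.

For a unit vector $\gamma$, pairing the terms $l$ and $l+n'$ gives
$$\gamma^T\hat D\gamma=\min_b\sum_l(w_lJ\gamma-b)^TV_l(w_lJ\gamma-b)\ge\frac\kappa2\big(1-e^{-\kappa n'/h}\big)^2\sum_{l\le n'}w_l^2 .$$
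In the three ranges this is at least a constant times $w_1^2$, $h$ and $n^3/h^2$, respectively. Therefore
$$\sup_{h\notin I_n}T=O_P(\log L)=o_P(\ell). \tag{15}$$

*Step 2: Gaussian approximation of $W$.* The number of failures in $[0,e^{-L/2}]$ is binomial with mean of order $ne^{-L/2}$. So, with probability tending to one, $t_l\le e^{-L/2}$ for all $l\le2ne^{-L}$. For $t\le e^{-L/2}$ the censoring assumption gives $P(X_1<t)=O(1/L)$. Using (12), we have with probability tending to one, for all these $l$,
$$|y_l/l-1|+|V_l-v(0)|+\|\pi_{t_l}-\pi_0\|_{TV}\le C/L. \tag{16}$$

Given the $(X_i,\delta_i)$, couple each $z_{(l)}$ maximally with a vector $z_l^*$ of law $\pi_0$, independently over $l$. Continue the sequence $z_l^*$ by independent copies. The vectors $\xi_l^*=J^T\{z_l^*-e(0)\}$ are i.i.d. with covariance $\bar v=J^Tv(0)J$.

For $l\le2ne^{-L}$ the differences $\xi_l-\xi_l^*$ are conditionally independent, centered and bounded, with variances $O(1/L)$. Let $e^L/2\le2^i\le2ne^{-L}$. By Bernstein's maximal inequality, for large $n$ their partial sums up to $2^i$ exceed $M2^{i/2}/\ell$ with probability at most $Ce^{-M^2\ell/C}$. There are $O(e^\ell)$ such $i$, so for large $M$ the total probability tends to zero.

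By Einmahl [8], partial sums of bounded centered i.i.d. vectors can be coupled with a Brownian motion of the same covariance with error $O(j^{1/4})$ almost surely. So there is a standard $k$-dimensional Brownian motion $B$ with
$$\sup_jj^{-1/4}\Big|\sum_{l\le j}\xi^*_l-\bar v^{1/2}B(j)\Big|=O_P(1).$$

For $y\in[e^L,ne^{-L}]$, (16) shows that the number of terms in $W(y)$ differs from $y$ by at most $Cy/L$. Cover this range by a geometric grid of ratio $1+1/L$, which has $O(L\log n)$ points. The Gaussian maximal inequality and a union bound give
$$\sup_{|y'-y|\le Cy/L}|B(y')-B(y)|=O_P\big(\sqrt{y\ell/L}\big).$$
Combining these estimates,
$$|W(y)-\bar v^{1/2}B(y)|=O_P(\sqrt y/\ell),\qquad e^L\le y\le ne^{-L}. \tag{17}$$

*Step 3: $h\in I_n$.* In (11), the estimate (17) covers $x\in[e^{-L},e^L]$. By (14) and the law of the iterated logarithm, both $W(y)$ and $B(y)$ are $O_P(1)\sqrt{y\log(3+|\log y|)}$ for all $y>0$. So the other values of $x$ contribute $O_P(\sqrt{h\ell}\,e^{-L})$. Hence
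$$\hat U=\sqrt{h/2}\;\bar v^{1/2}\{Z(\log h)+O_P(1/\ell)\},\qquad Z(\log h)=\sqrt{2/h}\int_0^\infty e^{-y/h}\,dB(y).$$

By (13) and (16), the first term of $\hat D$ is $\frac h2\{\bar v+O_P(1/L)\}$; the indices $l>2ne^{-L}$ contribute only $O(h\exp(-\kappa e^L))$. The second term of $\hat D$ is $O_P(h^2/n)=O_P(h/L)$. Thus
$$\sqrt T=\{1+O_P(1/L)\}\,|Z(\log h)|+O_P(1/\ell),\qquad h\in I_n. \tag{18}$$

The coordinates of $Z$ are independent stationary Gaussian processes with correlation $1/\cosh(s/2)$. We use the following theorem on such processes (see [12]; for $k=1$, see [14, Section 11.1]). Suppose the correlation is $1-b^2s^2/2+o(s^2)$ at zero, is less than one in modulus elsewhere, and is $o(1/\log s)$ at infinity. If $S,u\to\infty$ and $Sb\,\varphi_k(u)/\sqrt{2\pi}\to\vartheta$, then
$$P\Big\{\max_{[0,S]}|Z|\le u\Big\}\to e^{-\vartheta}.$$

Here $b=1/2$ and $S=\log n-4L$. If $u^2$ is the threshold in the statement, then $\vartheta=e^{-x/2}$. In particular $\max|Z|=O_P(\sqrt\ell)$, so (18) gives $\sup_{I_n}T=\max|Z|^2+o_P(1)$. Together with (15), this proves the theorem. ∎

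## 6 Examples

**Example 1** (Size of the loss). Table 1 gives the bounds of Theorem 3.

*Table 1. Worst-case efficiency after a change of origin*

| Hazard ratio $r$ | 1.25 | 1.5 | 2 | 3 | 10 |
|---|---|---|---|---|---|
| Global test | 0.988 | 0.960 | 0.889 | 0.750 | 0.331 |
| Specified covariates | 0.841 | 0.564 | 0.175 | 0 | 0 |

**Example 2** (Recoding a covariate that is not tested). Let $r>3$, and take the two-covariate models, indexed by $y\in[0,2]$, from the proof of Theorem 3. Shift the covariates so that $a=0$. Add a binary covariate $z_3$, independent of $(z_1,z_2,C)$, with hazard ratio $r$ and $P(z_3=1)=q$.

The new entries of $f$ are $O(q)$, and $\Sigma_{33}$ is of exact order $q$. So the kernel for testing $z_1$ tends to the former one as $q\to0$. For small $q$ the signs at $y=0$ and $y=2$ persist, and the efficiency vanishes at some $y$. In that model, replacing $z_3$ by $1-z_3$ removes all local power of the test for $z_1$ against the alternative (1) for which it was built.

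**Example 3** (Gastric cancer data). For the two-sample data analysed in [2], the reported standardized statistic is $3.651$; we take this value as given. Zero is an observed value of the covariate, so $\sqrt{T^*}\ge3.651$. Also $k=m=1$ and $\hat\Delta=|\hat\beta|$. The $p$-value of the origin-free test is therefore at most $0.00027+0.00021\,|\hat\beta|$, and the rejection reported in [2] stands.
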